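# Robust estimation of structured means and covariance matrices under arbitrary metric loss

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gaussian minimax rates have been recovered under weak moment assumptions one structure at a time, typically by supplying a robust pilot estimator to a procedure designed for that structure. We prove that this approach works in general. For every symmetric convex parameter set and every norm, subject to a complexity bound of the order of the sample size $n$, an estimator built from scalar medians of means attains the Gaussian minimax rate to within one logarithmic factor, assuming only finite variance. Under a fourth moment condition, this covers every symmetric convex class of well-conditioned $p\times p$ covariance matrices in the spectral norm when $p\leqslant cn$. The proof also determines the Gaussian location rate itself to within such a factor, and we show that no analysis based on a pilot's error norm can remove it. A second theorem dispenses with convexity. Given a pilot whose Euclidean error is a small constant, any Gaussian estimator of any parameter, in any metric, can be converted at logarithmic cost into an estimator for heavy-tailed data. This includes functions of sparse precision matrices.

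*Some key words:* Convex constraint; Covariance matrix; Heavy tail; Local entropy; Minimax rate; Pilot estimator; Precision matrix.

## 1. INTRODUCTION

Minimax theory for structured covariance and precision matrices was developed for light-tailed data, but is often needed for data with few moments. Avella-Medina et al. (2018) addressed this for sparse matrices. They observed that thresholding and constrained $\ell_1$-minimization need only a pilot estimator that is accurate in an elementwise sense, and they constructed robust pilots. Other structures have been treated with pilots that are accurate in other norms (Ke et al., 2019). Each such result starts from a known Gaussian procedure and inspects its proof, which leaves two general questions. Can the Gaussian rate be retained for any structure and any loss, even when that rate is unknown? And is there always a suitable pilot?

General answers are available when either the loss or the constraint is special. For Euclidean loss, the local entropy theory of Le Cam (1973) and Birgé (1983) gives the Gaussian rate under convex constraints (Neykov, 2023), and Peng et al. (2026) treat heavy tails under star-shaped constraints. For one linear functional, the rate is a modulus of continuity (Donoho, 1994). Without constraints, general norms are treated by Lugosi & Mendelson (2019) and Bartl & Mendelson (2025). Closest to our construction are the polyhedral estimators of Juditsky & Nemirovski (2020), which are proved to be nearly minimax when the constraint and the dual unit ball have certain quadratic descriptions. A structured covariance matrix estimated in the spectral norm involves a constraint together with a non-Euclidean loss, and we know of no earlier theory for this combination in general.

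We answer both questions for symmetric convex classes in § 3, to within a logarithmic factor that is nearly sharp for pilot methods. In § 4 we answer the first question for arbitrary classes and metric losses, provided that the parameter can be located to constant Euclidean accuracy. Infinite variance is treated in § 5. Proofs are in § 6, and § 7 discusses what the results do not cover.

## 2. FRAMEWORK

Let $Z_1,\ldots,Z_n$ be independent copies of a random vector in $\mathbb R^d$ with mean $\theta\in\Theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the seminorm that defines the loss. The letters $c$ and $C$ denote positive absolute constants.

*Condition* 1. For every unit vector $v$, $\operatorname{var}\langle v,Z_1\rangle\leqslant\sigma^2$.

We compare with either of two Gaussian benchmarks, in which $0<\gamma\leqslant\sigma$ and $\kappa=\sigma/\gamma$.

(L) In the location benchmark, $Q_\theta=N(\theta,\gamma^2I_d)$.

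(C) In the covariance benchmark, $\mathbb R^d$ is the space of symmetric $p\times p$ matrices with the Frobenius inner product, and $Z_i=X_iX_i^{\mathrm T}$ with $E(X_i)=0$. Every member of $\Theta$ has smallest eigenvalue at least $\gamma$, and $Q_\theta=N(0,\theta)$.

In case (C), Condition 1 concerns fourth moments. For example, suppose that $X_1$ is a linear transformation of independent standardized variables with fourth moments at most $k_4$. Then it holds with $\sigma^2=\max(2,k_4)\lambda_{\max}^2(\theta)$.

In both benchmarks the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q_\theta,Q_{\theta'})\leqslant|\theta-\theta'|^2/(2\gamma^2).\tag{1}$$

In case (C) this holds because the divergence is half the Bregman divergence of $-\log\det$, whose Hessian is at most $\gamma^{-2}$ between $\theta$ and $\theta'$.

The Gaussian minimax rate $r_n$ is the infimum of those $r$ for which some estimator, based on $n$ draws from $Q_\theta$, satisfies $\mathrm{pr}(\|\hat\theta-\theta\|\leqslant r)\geqslant3/4$ for every $\theta\in\Theta$. It is at most four times the minimax expected loss.

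## 3. PILOT ESTIMATORS FOR CONVEX CLASSES

### 3·1. *Choosing the directions of the pilot*

Throughout § 3, $\Theta=\theta_0+\Theta_0$, where $\Theta_0$ is compact and convex and $\Theta_0=-\Theta_0$. An example is the class of matrices with eigenvalues in a given interval and off-diagonal part in any closed symmetric convex set.

Let $\omega(\rho)=\sup\{\|x\|:x\in\Theta_0,\ |x|\leqslant\rho\}$. For an integer $M\geqslant2$, define the local packing radius

$$\varepsilon(\rho,M)=\sup\Big\{\min_{i\ne l}\|x_i-x_l\|:\ x_1,\ldots,x_M\in\Theta_0,\ \max_i|x_i|\leqslant\rho,\ \min_{i\ne l}|x_i-x_l|\geqslant\rho/2\Big\},$$

with value zero if there are no such points. Shrinking towards the origin shows that

$$\omega(b\rho)\leqslant b\,\omega(\rho),\qquad\varepsilon(b\rho,M)\leqslant b\,\varepsilon(\rho,M)\qquad(b\geqslant1).\tag{2}$$

These quantities give lower bounds by standard arguments; compare Ma & Wu (2015).

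PROPOSITION 1. *In either benchmark, for $\rho>0$, $u\geqslant3$ and $M\geqslant\mathrm e^u$,*

$$\omega(\rho)\leqslant2r_n\max\Big(1,\frac{2\rho n^{1/2}}{\gamma}\Big),\qquad\varepsilon(\rho,M)\leqslant2r_n\max\Big(1,\frac{2\rho n^{1/2}}{\gamma u^{1/2}}\Big).$$

For a converse we measure the complexity of the problem by a number $h$.

*Condition* 2. At least one of the following holds.

(a) There is a set $W$ of at most $\mathrm e^h$ vectors such that $\max_{w\in W}\langle w,x\rangle\leqslant\|x\|\leqslant2\max_{w\in W}\langle w,x\rangle$ for all $x\in\Theta_0$.

(b) There is a set of at most $\mathrm e^h$ unit vectors that contains a point within Euclidean distance $1/2$ of $x/|x|$ whenever $x\in\Theta_0$ and $|x|>\sigma(h/n)^{1/2}$.

Both parts persist when $h$ is increased. By the usual net bounds, (a) holds with $h=d\log5$ for every seminorm. It holds with $h=3p$ for the spectral and matrix $\ell_1$ norms, although then $d\asymp p^2$, and with $h=\log(2p^2)$ for the elementwise maximum norm. Part (b) holds in any dimension, for any loss, if $\Theta_0$ has Euclidean radius at most $\sigma(h/n)^{1/2}$.

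The following deterministic result is the key step.

THEOREM 1. *Let $\rho_j=2^j\rho_0>0$, let $M_1,\ldots,M_J\geqslant2$ be integers with $J\geqslant1$, and put $D=\omega(\rho_0)+\sum_{j=1}^J\varepsilon(\rho_j,M_j)$. There are sets $V_j$ of at most $7M_j$ unit vectors such that $\|x\|\leqslant D$ for every $x\in\Theta_0$ satisfying $|x|\leqslant\rho_J$ and*

$$|\langle v,x\rangle|\leqslant\rho_j/8\qquad(v\in V_j;\ j=1,\ldots,J).\tag{3}$$

*If Condition 2 holds and $\rho_J\geqslant\sigma(h/n)^{1/2}$, then at most $\mathrm e^h$ unit vectors can be added to $V_J$ so that every $x\in\Theta_0$ satisfying (3) has $\|x\|\leqslant2D$.*

Thus every class and loss has its own weighted maximum norm, which plays the role that the elementwise norm plays for sparse matrices.

### 3·2. *The estimator and its rate*

We allow an adversary to inspect the sample and replace at most $\eta n$ observations. For $\delta\in(0,1)$, set

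$$t=3+\log(1/\delta)+\eta n,\quad u_j=4^jt,\quad\rho_j=208\sigma(u_j/n)^{1/2},\quad M_j=\lceil\exp(u_j)\rceil.$$

Let $J$ be the least positive integer with $u_J\geqslant h$, and take the sets $V_j$ from the second part of Theorem 1. For $v\in V_j$, the pilot $\tilde m_j(v)$ is the median of the means of $\langle v,Z_i\rangle$ over $\lceil40u_j\rceil$ disjoint blocks of the largest possible equal size. Let $\hat\theta$ be the point nearest to $\theta_0$, in Euclidean distance, in

$$\{x\in\Theta:\ |\langle v,x\rangle-\tilde m_j(v)|\leqslant\rho_j/8\ \ (v\in V_j;\ j=1,\ldots,J)\},\tag{4}$$

with $\hat\theta=\theta_0$ if this set is empty. This is a polyhedral estimator in the sense of Juditsky & Nemirovski (2020), with robust contrasts and several levels of tolerance.

THEOREM 2. *Suppose that Conditions 1 and 2 hold with $t\leqslant h\leqslant n/164$. In either benchmark, with probability at least $1-\delta$,*

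$$\begin{aligned}\|\hat\theta-\theta\|&\leqslant4\omega(\rho_0)+4\sum_{j=1}^J\varepsilon(\rho_j,M_j)\\&\leqslant C\kappa\,r_n\log(\mathrm eh/t)+C\omega\{\sigma(t/n)^{1/2}\}.\end{aligned}\tag{5}$$

COROLLARY 1. *Consider any compact symmetric convex class of covariance matrices in case (C), with the spectral norm as loss. If Condition 1 holds and $2\leqslant p\leqslant cn$, then without contamination $\|\hat\theta-\theta\|\leqslant C\kappa\,r_n\log p$ with probability at least $1-1/p$.*

*Remark* 1. For location problems with $\delta\leqslant1/8$, the last term in (5) is necessary. Take $x\in\Theta_0$ with $|x|\leqslant\sigma q^{1/2}$, and compare a point mass at $\theta_0$ with the distribution that moves mass $q$ to $\theta_0+x/q$. Both satisfy Condition 1. If $q=\log\{1/(3\delta)\}/(2n)$, the second produces the same sample as the first with probability at least $3\delta$. If $q=\eta/2$, the adversary can arrange this with probability at least $1/2$. In both cases no estimator has error below $\|x\|/2$ with confidence $1-\delta$. Taking $\gamma=\sigma$, we see that (5) is minimax in sample size, confidence and contamination together, apart from the logarithm in its first term.

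The argument also identifies the Gaussian rate, with no restriction on the dimension.

COROLLARY 2. *In case (L), put $\varepsilon_0=\omega(\gamma n^{-1/2})$ and $\varepsilon_j=\varepsilon\{2^j\gamma n^{-1/2},\lceil\exp(4^j)\rceil\}$ for $j\geqslant1$. For all $n$ and $d$,*

$$\frac14\sup_{j\geqslant0}\varepsilon_j\leqslant r_n\leqslant C\sum_{j=0}^{\lceil\log(2d)\rceil}\varepsilon_j.$$

No logarithm is lost when one scale dominates the sum. For Euclidean loss, $\varepsilon(\rho,M)$ is either zero or between $\rho/2$ and $2\rho$. For one linear functional, $\varepsilon(\rho,M)\leqslant2\omega(\rho)/(M-1)$. The local entropy and modulus theories are therefore both recovered, for symmetric classes, up to constants.

### 3·3. *The logarithm is necessary for pilot methods*

THEOREM 3. *For every $n$ and infinitely many $d$, there are a compact convex set $\Theta=-\Theta$ in $\mathbb R^d$ and a norm with the following property in case (L). If $G\sim N(0,I_d)$, then for every seminorm $\mathcal N$ some $x\in\Theta$ satisfies*

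$$\mathcal N(x)\leqslant E\{\mathcal N(\gamma n^{-1/2}G)\},\qquad\|x\|\geqslant c\,r_n\frac{\log d}{(\log\log d)^2}.$$

Suppose that a pilot is known only to be as accurate in $\mathcal N$ as the Gaussian sample mean is on average. The pilot value zero is then compatible with both $x$ and $-x$, so no procedure can guarantee an error below $\|x\|$. The factor $\log d$ given by Theorem 2 is thus the correct price of the pilot approach, up to iterated logarithms.

## 4. ARBITRARY CLASSES AND PRECISION MATRICES

Now let $\Theta$ be arbitrary, and let the target $T(\theta)$ take values in any separable metric space. There is no contamination in this section. We need only a crude pilot.

*Condition* 3. There is an estimator $\tilde\theta$, independent of $Z_1,\ldots,Z_n$, with $\mathrm{pr}(|\tilde\theta-\theta|\leqslant\gamma/32)\geqslant1-\delta$.

For fixed $\delta$, the mean of $C\kappa^2d/\delta$ additional observations is such a pilot. Structure can reduce this number greatly.

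THEOREM 4. *In either benchmark, suppose that an estimator $F$ based on $m$ draws from $Q_\theta$ satisfies $\mathrm{pr}[\operatorname{dist}\{F,T(\theta)\}\leqslant r]\geqslant3/4$ for all $\theta\in\Theta$. Let $K=1+\lceil\log_2m\rceil$ and $\delta\leqslant1/2$. If $n\geqslant C\kappa^2mK\log(K/\delta)$, there is a randomized estimator $\hat T$ such that, under Conditions 1 and 3,*

$$\mathrm{pr}\big[\operatorname{dist}\{\hat T,T(\theta)\}\leqslant(2K+1)r\big]\geqslant1-2\delta.$$

The construction uses $F$ as a black box. It needs no smoothness of $T$, and its constants depend on neither the dimension nor the metric.

COROLLARY 3. *In case (C), let $\Theta$ be any class of matrices with eigenvalues in $[\gamma,\Gamma]$ whose inverses have at most $s$ nonzero entries in total. Under Condition 1, Theorem 4 applies with a pilot computed from $C\kappa^2(\Gamma/\gamma)^4s\log(p/\delta)$ additional observations.*

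Over such a class, every Gaussian guarantee for a function of the precision matrix, in any metric, therefore holds under Condition 1 up to the logarithmic factors in Theorem 4.

## 5. INFINITE VARIANCE

When the variance is infinite the Gaussian rate is no longer the right comparison, but pilot estimators remain nearly optimal. Let $\Theta$ be as in § 3, fix $\alpha\in(0,1)$, and replace Condition 1 by

$$E|\langle v,Z_1-\theta\rangle|^{1+\alpha}\leqslant\sigma^{1+\alpha}\qquad(|v|=1).\tag{6}$$

Define $r_{n,\alpha}$ in the same way as $r_n$, but over all distributions on $\mathbb R^d$ that satisfy (6) and have mean in $\Theta$.

THEOREM 5. *Suppose that (6) and Condition 2(a) hold, with $t\leqslant h\leqslant c_\alpha n$. An estimator of the form (4) satisfies, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta\|\leqslant C_\alpha r_{n,\alpha}\log(\mathrm eh/t)+C_\alpha\,\omega\{\sigma(t/n)^{\alpha/(1+\alpha)}\},$$

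*where $c_\alpha,C_\alpha>0$ depend only on $\alpha$.*

## 6. PROOFS

*Proof of Proposition* 1. Take points admissible in the definition of $\varepsilon(\rho,M)$, and let $\lambda=\min\{1,\gamma u^{1/2}/(2\rho n^{1/2})\}$. By (1), the sample distribution at each $\theta_0+\lambda x_i$ has divergence at most $u/8$ from that at $\theta_0$. If these parameters were pairwise more than $2r_n$ apart, they could be identified with probability at least $3/4$. Fano's inequality bounds the average probability of identification by $(u/8+\log2)/u<3/4$. Hence $\lambda\varepsilon(\rho,M)\leqslant2r_n$.

For $\omega$, use the two parameters $\theta_0$ and $\theta_0+\lambda x$, with $u=1$ in the definition of $\lambda$. Pinsker's inequality bounds the total variation distance by $1/4$, whereas identification with probability $3/4$ requires at least $1/2$. □

*Proof of Theorem* 1. The argument plays Euclidean separation against separation in another norm, as in work on the duality of metric entropy (Artstein et al., 2004).

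Write $e_j=\varepsilon(\rho_j,M_j)$ and $D_j=\omega(\rho_0)+e_1+\cdots+e_j$. Let $\Theta_j$ be the convex set of points of $\Theta_0$ that satisfy (3) at levels $1,\ldots,j$. We construct $V_j$ inductively so that

$$x\in\Theta_j,\ |x|\leqslant\rho_j\quad\Longrightarrow\quad\|x\|\leqslant D_j.\tag{7}$$

For $j=0$ this is the definition of $\omega$. Assume it for $j-1$, and let

$$\mathcal B=\{x\in\Theta_{j-1}:|x|\leqslant\rho_j,\ \|x\|>D_j\}.$$

Every point of $\mathcal B$ has $|x|>\rho_j/2$. Choose a maximal subset $\mathcal F\subset\mathcal B$ whose distinct members have inner products at most $\rho_j^2/8$. Their squared Euclidean distances are at least $\rho_j^2/2-\rho_j^2/4=\rho_j^2/4$, so $\mathcal F$ is finite.

The average $\bar x$ of any eight members of $\mathcal F$ belongs to $\Theta_{j-1}$, and

$$|\bar x|^2\leqslant(8\rho_j^2+56\rho_j^2/8)/64<\rho_{j-1}^2.$$

Hence $\|\bar x\|\leqslant D_{j-1}$. If these eight points were within $\|\cdot\|$-distance $e_j$ of some $x\in\mathcal F$, we would have $\|x\|\leqslant D_j$, a contradiction. Each closed ball of radius $e_j$ centred in $\mathcal F$ therefore contains at most seven members. Greedy selection gives at least one seventh of the members with pairwise distances exceeding $e_j$. By the definition of $e_j$, it follows that $\mathcal F$ has fewer than $7M_j$ members.

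Set $V_j=\{y/|y|:y\in\mathcal F\}$. A point of $\mathcal B$ satisfying (3) at level $j$ would have inner product at most $\rho_j^2/8$ with every member of $\mathcal F$. It could not itself be a member, so this contradicts maximality. This proves (7) and the first assertion.

Under Condition 2(a), consider for each $w\in W$ the convex set $\{x\in\Theta_J:\langle w,x\rangle>D\}$. By (7) it is disjoint from the Euclidean ball of radius $\rho_J$. If it is nonempty, separation gives a unit vector $v_w$ such that $\langle v_w,x\rangle\geqslant\rho_J$ throughout the set. Add these vectors to $V_J$. Then (3) forces $\max_w\langle w,x\rangle\leqslant D$, whence $\|x\|\leqslant2D$.

Under Condition 2(b), add the given unit vectors to $V_J$. If $x\in\Theta_0$ and $|x|>\rho_J$, one of them satisfies $\langle v,x\rangle\geqslant7|x|/8>\rho_J/8$. Thus (3) forces $|x|\leqslant\rho_J$, and (7) applies. □

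*Proof of Theorem* 2. We use the following standard bound.

LEMMA 1. *Suppose that $n$ independent identically distributed variables have variance at most $\sigma^2$, and that at most $k/8$ of them are replaced, where $k\leqslant n$. With probability at least $1-\mathrm e^{-k/8}$, the median of means over $k$ blocks is within $4\sigma(k/n)^{1/2}$ of their expectation.*

*Proof.* Each block has at least $n/(2k)$ observations. By Chebyshev's inequality, an uncontaminated block mean violates the bound with probability at most $1/8$. By Hoeffding's inequality, fewer than $3k/8$ blocks do so, except with probability $\mathrm e^{-k/8}$. After contamination fewer than half do. □

We now prove Theorem 2. Since $u_J\leqslant4h$, the number of blocks $\lceil40u_j\rceil$ is at most $41u_j\leqslant n$, and it exceeds $8\eta n$. Lemma 1 gives

$$|\tilde m_j(v)-\langle v,\theta\rangle|\leqslant26\sigma(u_j/n)^{1/2}=\rho_j/8$$

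except with probability $\exp(-5u_j)$. Each $V_j$ has at most $15\exp(u_j)\leqslant\exp(2u_j)$ members. All the bounds therefore hold simultaneously except with probability $\sum_{j\geqslant1}\exp(-3u_j)\leqslant\delta$.

On this event, $\theta$ belongs to (4). The point $(\hat\theta-\theta)/2$ lies in $\Theta_0$ and satisfies (3), so Theorem 1 gives the first inequality in (5). Proposition 1 gives $\varepsilon(\rho_j,M_j)\leqslant832\kappa r_n$. The second inequality follows from this, (2) and $J\leqslant\log(\mathrm eh/t)$. □

*Proof of Corollary* 1. Take $h=3p$ and $t=3+\log p$. By Proposition 1, the last term in (5) is at most $C\kappa t^{1/2}r_n$. □

*Proof of Corollary* 2. The lower bound is Proposition 1. For the upper bound take $\sigma=\gamma$, $\delta=1/4$, $\eta=0$ and $h=\max(t,d\log5)$, and use sample means as pilots. Gaussian tails give the required deviation bounds for every $u_j$, so the restriction $h\leqslant n/164$ is not needed. Apply the first inequality in (5), then (2) and the fact that $\varepsilon(\rho,M)$ is nonincreasing in $M$. □

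*Proof of Theorem* 3. By sufficiency and rescaling, assume that we observe $Y=\theta+G$. Let $k$ be large, $B=k^6$ and $\tau=1/k$. The coordinates are the nodes of a rooted tree with levels $0,\ldots,k$, in which each internal node $v$ has two groups $v^+$ and $v^-$ of $B$ children. Thus $\log d\asymp k\log k$.

Let $\Theta$ consist of the vectors $\theta_v=b_v^+-b_v^-$ for which there are numbers $a_v^\pm\geqslant|b_v^\pm|$ with

$$a_{\rm root}^++a_{\rm root}^-=1,\qquad a_w^++a_w^-=a_v^\pm,\quad b_w^++b_w^-=b_v^\pm\quad(w\in v^\pm).$$

This is a signed version of the sequence-form polytope of a game tree (von Stengel, 1996). It is compact, convex and symmetric, and $|\theta_v|\leqslant1$. Let $\|x\|$ be the sum over $j$ of the mean of the $B^j$ largest values of $|x_v|$ at level $j$. The $j$th summand is at most the largest of these values, and at most $B^{-j}$ times their total.

We first find $x$. Call the root active, and call the group $v^\pm$ active when $v$ is active and $\operatorname{sgn}(G_v)=\pm1$. Put $\xi_v=\operatorname{sgn}(G_v)$ at active nodes and $\xi_v=0$ elsewhere. Then $\xi\in\Theta$, $\|\xi\|=k+1$ and $E(G\mid\xi)=(2/\pi)^{1/2}\xi$. By Jensen's inequality, some value $x$ of $(2/\pi)^{1/2}\xi$ has $\mathcal N(x)\leqslant E\{\mathcal N(G)\}$. It remains to show that $r_n\leqslant C\log k$.

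Let $\Delta_v=\min(a_v^+,a_v^-)$ and $\Delta'_v=\Delta_v\mathbb 1(\Delta_v>\tau)$. The function $\psi(a)=a\log_2\max(1,a/\tau)$ satisfies $\psi(a_v^++a_v^-)-\psi(a_v^+)-\psi(a_v^-)\geqslant\Delta'_v$. Telescoping down the tree gives

$$\sum_{j=0}^kB^{-j}\sum_{v\text{ at level }j}\Delta'_v\leqslant\psi(1)=\log_2k.\tag{8}$$

Let $s_w$ be the sign of the larger of $a_w^\pm$, and let $\hat s_w$ be the sign of the group of children of $w$ with the larger sum of squared observations. For $v$ at level at most $k-2$, put

$$\hat b_v^\pm=B^{-1}\sum_{w\in v^\pm}\hat s_wY_w,$$

and let $\hat\theta_v$ be $\hat b_v^+-\hat b_v^-$ truncated to $[-1,1]$. Put $\hat\theta_v=0$ at the last two levels.

Write $q_w^\pm$ for the root mean square of $\theta$ over $w^\pm$. Each average $B^{-1}\sum_{w\in v^\pm}\hat s_wG_w$ is $N(0,1/B)$, because the signs depend only on the next level. Consider the event that all these averages have modulus at most $\tau$, and that the mean of $Y^2$ over each group $w^\pm$ is within $\tau^2$ of $1+(q_w^\pm)^2$. Gaussian and chi-squared tail bounds show that it fails with probability at most $Cd\exp(-cB\tau^4)\leqslant1/k$.

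Work on this event. Fix $w\in v^\pm$, and write $b=b_v^\pm$ and $\bar\Delta_w=B^{-1}\sum_z\Delta_z$, where $z$ runs over the children of $w$. The defining relations give

$$|s_w\theta_w-b|\leqslant2\Delta_w,\qquad q_w^{-s_w}\leqslant\Delta_w,\qquad q_w^{s_w}\geqslant|b|-\Delta_w-2\bar\Delta_w,$$

the last by applying the first to the children of $w$. If $\hat s_w\ne s_w$, then $q_w^{s_w}\leqslant q_w^{-s_w}+2\tau$, so $|b|\leqslant2(\Delta_w+\bar\Delta_w+\tau)$. In either case,

$$|\hat s_w\theta_w-b|\leqslant6\Delta_w+4\bar\Delta_w+4\tau.$$

Consequently,

$$|\hat\theta_v-\theta_v|\leqslant C\Big(\tau+B^{-1}\sum_w\Delta'_w+B^{-2}\sum_z\Delta'_z\Big),$$

where $w$ and $z$ run over the children and grandchildren of $v$. The last two levels contribute at most 2 to the loss. By (8), $\|\hat\theta-\theta\|\leqslant C(k\tau+\log_2k)+2\leqslant C\log k$. □

*Proof of Theorem* 4. Condition on a value of $\tilde\theta$ with $|\tilde\theta-\theta|\leqslant\gamma/32$, and put $g_k=\binom{m+k}{k}(2/\gamma)^{2k}$. We first prove two lemmas, which show that the heavy-tailed sample reveals the likely value of any discrete Gaussian statistic. We then use such statistics to shorten a list of candidate estimates. Tensor norms are Hilbert–Schmidt norms.

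LEMMA 2. *Let $\vartheta\in\{\theta,\tilde\theta\}$, and let $L_x=\mathrm dQ^m_{\vartheta+x}/\mathrm dQ^m_\vartheta$ for $|x|<\gamma/2$. Then $E_\vartheta(L_x^2)\leqslant(1-4|x|^2/\gamma^2)^{-m-1}$. If $\phi$ is a vector-valued statistic with $|\phi|\leqslant1$, its expectation $f$ under the benchmark has an expansion*

$$f(\vartheta+x)=\sum_{k\geqslant0}f_k(\vartheta)x^{\otimes k},\qquad|f_k(\vartheta)|^2\leqslant g_k,$$

*in symmetric tensors $f_k(\vartheta)$.*

*Proof.* We claim that

$$E_\vartheta(L_xL_y)=\sum_{k\geqslant0}\langle x^{\otimes k},\Lambda_ky^{\otimes k}\rangle\tag{9}$$

for symmetric operators $\Lambda_k$ of operator norm at most $g_k$. In case (L) the left-hand side is $\exp(m\langle x,y\rangle/\gamma^2)$, and the claim is immediate. In case (C) it is

$$\det(I-A_xA_y)^{-m/2}=\exp\Big[\frac m2\sum_{j\geqslant1}\frac{\operatorname{tr}\{(A_xA_y)^j\}}{j}\Big],\qquad A_x=\vartheta^{-1/2}x\vartheta^{-1/2}.$$

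A product of these traces of total degree $k$ equals $\langle A_x^{\otimes k},\Pi A_y^{\otimes k}\rangle$, where $\Pi$ permutes tensor indices and so is an isometry. The coefficients of such products are nonnegative. They sum to the coefficient of $z^k$ in $(1-z)^{-m/2}$, which is at most $\binom{m+k}{k}$. The map $x\mapsto A_x$ has norm at most $2/\gamma$, and symmetrization gives (9). Setting $y=x$ proves the first assertion.

We finish by the kernel comparison argument of Aronszajn (1950). Put $\Psi(x)=(g_k^{1/2}x^{\otimes k})_{k\geqslant0}$. By (9), the map $\Psi(x)\mapsto L_x$ extends to a linear contraction $S$ from the closed span of these vectors into $L_2(Q_\vartheta^m)$. For scalar $\phi$, we have $f(\vartheta+x)=\langle S^*\phi,\Psi(x)\rangle$. This gives the expansion, with $\sum_k|f_k(\vartheta)|^2/g_k\leqslant E_\vartheta(\phi^2)$. For vector-valued $\phi$, sum over the coordinates. □

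LEMMA 3. *Let $\ell$ be a statistic of $m$ benchmark observations that takes finitely many values, and let $t\geqslant1$. From $C\kappa^2mt$ observations satisfying Condition 1 one can compute $\hat\ell$ with the following property. If $\ell$ takes some value with $Q_\theta^m$-probability at least $3/4$, then $\hat\ell$ equals that value with probability at least $1-\mathrm e^{-t}$.*

*Proof.* We estimate a Taylor polynomial without bias, a device used for smooth functionals by Zhou et al. (2021) and Koltchinskii & Li (2023). Let $\phi$ be the vector of indicators of the values of $\ell$. Take $N=\lceil128^2\kappa^2m\rceil$ and define

$$U=\sum_{k=0}^m\binom Nk^{-1}\sum_{i_1<\cdots<i_k\leqslant N}f_k(\tilde\theta)\{(Z_{i_1}-\tilde\theta)\otimes\cdots\otimes(Z_{i_k}-\tilde\theta)\}.$$

Expanding in $Z_i-\theta$ gives an expression of the same form, centred at $\theta$, whose coefficient of order $j$ is

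$$P_j=\sum_{k=j}^m\binom kjf_k(\tilde\theta)\{(\theta-\tilde\theta)^{\otimes(k-j)}\otimes\,\cdot\,\}.$$

The centred summands for distinct index sets are orthogonal. By Condition 1, the term of order $j$ thus has $L_2$ norm at most $|P_j|\sigma^j\binom Nj^{-1/2}$.

Continued to infinity, the series for $P_j$ equals $f_j(\theta)$. Since $g_k^{1/2}\leqslant(4/\gamma)^k$ for $k>m$,

$$|P_j-f_j(\theta)|\leqslant\sum_{k>m}\binom kj(4/\gamma)^k(\gamma/32)^{k-j}.$$

For $j\leqslant m$, we have $\binom Nj\geqslant(N/m)^j$ and $\binom{m+j}{j}/\binom Nj\leqslant(4m/N)^j$. Also $\sigma(m/N)^{1/2}\leqslant\gamma/128$. Lemma 2 at $\theta$ and the binomial theorem now give

$$\{E|U-f(\theta)|^2\}^{1/2}\leqslant\sum_{j\geqslant1}32^{-j}+\sum_{k\geqslant2}(5/32)^k<1/16.$$

The largest coordinate of $U$ identifies the likely value unless $|U-f(\theta)|^2\geqslant1/8$, which has probability at most $1/32$. Let $\hat\ell$ be the most frequent result over $\lceil3t\rceil$ independent repetitions, and apply Hoeffding's inequality. □

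We now prove Theorem 4. Write $T=T(\theta)$, and within this proof set $t=C\log(K/\delta)$. By the Cauchy–Schwarz inequality and Lemma 2,

$$Q_{\tilde\theta}^m\{\operatorname{dist}(F,T)\leqslant r\}\geqslant(9/16)(255/256)^{m+1}\geqslant\mathrm e^{-m}.$$

Simulate $\lceil t\mathrm e^m\rceil$ values of $F$ under $Q_{\tilde\theta}^m$. Except with probability $\mathrm e^{-t}$, this list has an entry within $r$ of $T$.

We shorten the list using the random partitions of Calinescu et al. (2005), analysed through ratios of ball sizes as in Mendel & Naor (2007). Suppose that it has $s$ entries, one of which is within a known distance $D$ of $T$. For each $l\in\{0,1\}$, draw $\lceil ts^{1/2}\rceil$ independent uniform orderings of the list. Each defines a statistic $\ell$, equal to the first entry within distance $D+(2l+1)r$ of $F$, or to a null symbol if there is none. Apply Lemma 3 to all these statistics, using one fresh batch of observations. The nonnull results form the new list, which has at most $4ts^{1/2}$ entries.

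Let $\mathcal A_l$ be the set of old entries within $D+2lr$ of $T$. The sets $\mathcal A_0\subset\mathcal A_1\subset\mathcal A_2$ have sizes between 1 and $s$. For some $l\in\{0,1\}$, therefore, $\mathcal A_l$ contains a fraction at least $s^{-1/2}$ of $\mathcal A_{l+1}$. Except with probability $\mathrm e^{-t}$, one of the orderings for this $l$ ranks a member $y$ of $\mathcal A_l$ first among those of $\mathcal A_{l+1}$.

Fix the first such ordering. Whenever $\operatorname{dist}(F,T)\leqslant r$, the entries within $D+(2l+1)r$ of $F$ include $\mathcal A_l$ and lie in $\mathcal A_{l+1}$, so the corresponding statistic equals $y$. This statistic is chosen independently of the fresh batch. By Lemma 3, the new list contains $y$ except with probability $\mathrm e^{-t}$. Nothing is required of the other statistics. Thus the new list has an entry within $D+2r$ of $T$.

Each round replaces $s/(16t^2)$ by at most its square root, and initially this ratio is at most $\mathrm e^m$. After $K-1$ rounds there are at most $44t^2$ entries, one of which is within $(2K-1)r$ of $T$.

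With a final batch, apply Lemma 3 to $\mathbb 1\{\operatorname{dist}(F,y)\leqslant2Kr\}$ for every remaining entry $y$, and return the first entry whose result is one. If all these applications succeed, the good entry is accepted and every entry further than $(2K+1)r$ from $T$ is rejected. If the procedure produces no entry, return an arbitrary point. The total conditional failure probability is at most $(2K+44t^2)\mathrm e^{-t}\leqslant\delta$, and we have used $K$ batches of size $C\kappa^2mt$. □

*Proof of Corollary* 3. Let $\Sigma,\Sigma'\in\Theta$ have inverses $\Omega,\Omega'$. Then

$$\Gamma^{-2}|\Sigma-\Sigma'|^2\leqslant\langle\Omega-\Omega',\Sigma'-\Sigma\rangle\leqslant(2s)^{1/2}\gamma^{-2}|\Sigma-\Sigma'|\,\|\Sigma-\Sigma'\|_{\max}.$$

With $n'$ observations, Lemma 1 gives an elementwise pilot with maximum error at most $\lambda=C\sigma\{\log(p/\delta)/n'\}^{1/2}$, except with probability $\delta$. Let $\tilde\theta$ be the first member of a countable dense subset of $\Theta$ that is within $2\lambda$ of this pilot in the maximum norm. Then $|\tilde\theta-\theta|\leqslant3(2s)^{1/2}(\Gamma/\gamma)^2\lambda$, which is at most $\gamma/32$ for the stated sample size. □

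*Proof of Theorem* 5. Put $a=\alpha/(1+\alpha)$. For independent centred variables, the $(1+\alpha)$th absolute moment of the sum is at most twice the sum of the corresponding moments (von Bahr & Esseen, 1965). Lemma 1 therefore holds with error $C\sigma(k/n)^a$. Repeat the proof of Theorem 2 with $u_j=2^{j/a}t$ and $\rho_j=C\sigma(u_j/n)^a$. This gives the first inequality in (5), so it suffices to show that $\varepsilon(\rho_j,M_j)\leqslant Cr_{n,\alpha}$.

Let $q=u_j/n$ and $\beta=\sigma q^{-1/(1+\alpha)}/3$. For $x\in\Theta_0$ with $|x|\leqslant q\beta/2=\sigma q^a/6$, let $P_x$ be the distribution of $\theta_0+\zeta(x/q+\beta G)$, where $\zeta$ is Bernoulli with mean $q$ and is independent of $G\sim N(0,I_d)$. Its mean is $\theta_0+x$. Its centred unit projections have $L_{1+\alpha}$ norm at most $2q^{1/(1+\alpha)}(|x|/q+\beta)\leqslant\sigma$, so (6) holds. Moreover, $n\,\mathrm{KL}(P_x,P_0)\leqslant u_j/8$. The proof of Proposition 1 gives $\varepsilon(\sigma q^a/6,M_j)\leqslant2r_{n,\alpha}$, and (2) completes the argument. □

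## 7. DISCUSSION

### 7·1. *The conditions*

For covariance matrices, Condition 1 is stronger than the coordinatewise fourth moment condition of Avella-Medina et al. (2018). A result for all structures needs some such strengthening. Over the class $\{bI_p:1\leqslant b\leqslant2\}$, the Gaussian rate in the spectral norm is $(np)^{-1/2}$. If the Gaussian vector is multiplied by a bounded random scalar with unknown distribution, all directional fourth moments stay bounded but the rate is $n^{-1/2}$.

Some complexity restriction is also necessary. Aden-Ali et al. (2026) show that the Gaussian rate can fail for unconstrained estimation in $\ell_q$ norms when the dimension is very large relative to $n$. Our conditions do not cover the spectral norm over row-sparse classes with $p\gg n$, where the structure-specific results are still needed.

### 7·2. *Remaining questions*

The estimators require knowledge of the class, the loss and $\sigma$, and in general they take exponential time. The results concern attainable accuracy, and efficient versions would have to exploit further structure.

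Theorem 3 shows that pilot methods must lose nearly a logarithmic factor, but it does not show that heavy tails force such a loss. The estimator that beats every pilot in that example uses quadratic statistics, which have unbiased robust analogues of the kind used in Lemma 3. We do not know whether some other method attains the Gaussian rate up to a constant for every class and loss under our conditions.

## REFERENCES

ADEN-ALI, I., CHERAPANAMJERI, Y., HØGSGAARD, M. M., LARSEN, K. G. & ZHIVOTOVSKIY, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. *arXiv:* 2611.20176.

ARONSZAJN, N. (1950). Theory of reproducing kernels. *Trans. Am. Math. Soc.* **68**, 337–404.

ARTSTEIN, S., MILMAN, V. & SZAREK, S. J. (2004). Duality of metric entropy. *Ann. Math.* **159**, 1313–28.

AVELLA-MEDINA, M., BATTEY, H. S., FAN, J. & LI, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

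BARTL, D. & MENDELSON, S. (2025). Uniform mean estimation via generic chaining. *arXiv:* 2502.15116.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahr. verw. Geb.* **65**, 181–237.

CALINESCU, G., KARLOFF, H. & RABANI, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comp.* **34**, 358–72.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–70.

JUDITSKY, A. & NEMIROVSKI, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.* **14**, 458–502.

KE, Y., MINSKER, S., REN, Z., SUN, Q. & ZHOU, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

KOLTCHINSKII, V. & LI, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:* 2310.16129.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

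LUGOSI, G. & MENDELSON, S. (2019). Near-optimal mean estimators with respect to general norms. *Prob. Theory Rel. Fields* **175**, 957–73.

MA, Z. & WU, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Trans. Info. Theory* **61**, 6939–56.

MENDEL, M. & NAOR, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* **9**, 253–75.

NEYKOV, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Info. Theory* **69**, 1244–60.

PENG, T., PRASADAN, A. & NEYKOV, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. *arXiv:* 2604.05063.

VON BAHR, B. & ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leqslant r\leqslant2$. *Ann. Math. Statist.* **36**, 299–303.

VON STENGEL, B. (1996). Efficient computation of behavior strategies. *Games Econ. Behav.* **14**, 220–46.

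ZHOU, F., LI, P. & ZHANG, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. *arXiv:* 2112.15591.
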